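# CRITICAL INNER TOLERANCES FOR RAYLEIGH QUOTIENT ITERATION WITH TUNED GMRES FOR GENERALISED EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Rayleigh quotient iteration with a fixed inner tolerance $\tau$ is studied for a simple finite eigenvalue of $Ax=\lambda Mx$ with condition number $\kappa>1$. We ask how large $\tau$ may be. The iteration is locally convergent for every inner solver if $\tau<(4\kappa^2-3)^{-1/2}$, and for GMRES with the tuning $\mathbb Px=Mx$ if $\tau<(2\kappa^2-1)^{-1/2}$. For every such problem of order $n\ge3$ the second bound is sharp, and so is the first for GMRES with the tuning $\mathbb Px=Ax$ (which requires a nonzero eigenvalue). Better preconditioners raise the limit towards $1/\kappa$, but generically no further. For $n\ge5$, almost every complex preconditioner and all but finitely many $\tau\in(1/\kappa,1)$, there are vectors arbitrarily close to the eigenvector from which GMRES with the usual rank-one tuning returns, within three steps, a vector orthogonal to its input. FOM with a sufficiently good tuned preconditioner is locally convergent for all $\tau<1$. The analysis rests on an exact formula linking the GMRES iterates of Rayleigh quotient iteration and of the simplified Jacobi-Davidson method.

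**Key words.** Rayleigh quotient iteration, Jacobi-Davidson method, GMRES, FOM, tuned preconditioner, inner tolerance.

**AMS subject classifications.** 65F10, 65F15.

## 1. Introduction.

Let $\lambda_1$ be a simple finite eigenvalue of $Ax=\lambda Mx$, with right and left eigenvectors $x_1$ and $u_1$, and let

$$\kappa=\frac{\|u_1\|\,\|Mx_1\|}{|u_1^HMx_1|}.$$

Each step of inexact Rayleigh quotient iteration (RQI) solves

$$(A-\rho M)y=Mx \tag{1.1}$$

to a relative residual $\tau$, where $\rho$ is the generalised Rayleigh quotient of the current vector $x$. A large fixed $\tau$ makes these solves cheap. This paper determines how large it can be.

For the standard Hermitian problem, where $\kappa=1$, every fixed $\tau<1$ gives at least quadratic local convergence; see [9, 10, 13]. For nonsymmetric problems, linear convergence is known for sufficiently small $\tau$ [1, 5]. The sufficient conditions involve $u_1$, because the inner residual must not cancel the component of $Mx$ along $Mx_1$. They do not say whether an actual Krylov solver ever causes such a cancellation.

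In practice (1.1) is solved with a *tuned* preconditioner $\mathbb P$, a rank-one modification of a preconditioner $P$ satisfying $\mathbb Px=Ax$ or $\mathbb Px=Mx$. Freitag, Spence and Vainikko [7] analyse tuned GMRES for the generalised problem. Extending [6], they also prove that tuned RQI is equivalent to the simplified Jacobi-Davidson (JD) method [12]. That proof needs a Galerkin solver such as FOM and the tuning $\mathbb Px=Mx$. From experiments, and from the relation between FOM and GMRES residuals [2], they expect neither restriction to matter much. Xue and Szyld [14] refine the equivalence for FOM and show that tuning is essentially needed only in the first inner step. They also show that quadratic convergence can be achieved with tuning and a reasonably small fixed tolerance. Further bounds for the inner GMRES residuals are given in [4]. To our knowledge, neither a sharp tolerance for $\kappa>1$ nor an exact counterpart of the equivalence for GMRES has been given.

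We obtain three results.

First, for both tunings we express the GMRES iterate of RQI exactly in terms of a GMRES iterate of JD. When $\tau\kappa<1$, the resulting eigenvalue residuals differ, to leading order, by a factor of at most $\sqrt{(1-\tau^2)/(1-\tau^2\kappa^2)}$.

Second, we find the tolerances that are safe for every preconditioner. For GMRES, with $\kappa>1$ and $n\ge3$, the sharp limits are

$$\frac1{\sqrt{4\kappa^2-3}}\quad(\mathbb Px=Ax,\ \lambda_1\neq0),\qquad \frac1{\sqrt{2\kappa^2-1}}\quad(\mathbb Px=Mx).$$

We also find the sharp convergence factors below these limits. In particular the two tunings differ, and no fixed tolerance guarantees superlinear convergence for all preconditioners.

Third, and this is the main result, tuned GMRES has a barrier at $1/\kappa$. Every smaller tolerance is safe for all sufficiently good preconditioners. If $\kappa>1$ and $n\ge5$, then for almost every preconditioner, however good, local convergence fails at all but finitely many larger tolerances. FOM and JD have no such barrier. The failure concerns particular open sets of complex starting vectors, which may be small. We make no claim about a typical start.

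Section 2 introduces coordinates for the inner system, and Section 3 compares RQI with JD. Sections 4 and 5 contain the lower and upper bounds for the tolerance. Section 6 gives examples that can be checked by hand. All norms are 2-norms and arithmetic is exact.

## 2. Preliminaries.

Let $A,M\in\mathbb C^{n\times n}$, where $M$ may be singular, and let $\lambda_1$ be finite and algebraically simple. We scale so that $\|Mx_1\|=1$ and $u_1^HMx_1=1$, whence $\kappa=\|u_1\|$. Iterates are normalised by $\|Mx\|=1$. Near $x_1$ we fix their phase, which does not affect the algorithm, by $(Mx_1)^HMx>0$. Neighbourhoods are taken within this set of normalised vectors. Put

$$b=Mx,\qquad \rho=b^HAx,\qquad B=A-\rho M,\qquad r=Bx,\qquad \Pi=I-bb^H,$$

so that $r\perp b$. One outer step finds $y$ with

$$\|b-By\|\le\tau,\qquad 0<\tau<1, \tag{2.1}$$

and normalises it to obtain $x_+$, whose residual is $r_+$. GMRES and FOM are unrestarted, right preconditioned and started from zero. They return their first iterate satisfying (2.1). The outer iteration ends if $r=0$ or if (2.1) cannot be met. Near $x_1$ this requires $\rho=\lambda_1$.

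**DEFINITION 2.1.** *The iteration is* locally convergent *if, for every neighbourhood $U$ of $x_1$, all sequences starting close enough to $x_1$ remain in $U$ and either converge to $x_1$ or end with $\rho=\lambda_1$. The* critical tolerance *$\tau_c$ is the supremum of those $\bar\tau<1$ for which this holds for every fixed $\tau\le\bar\tau$.*

The following parameters will be convenient:

$$t=\frac{\tau}{\sqrt{1-\tau^2}},\qquad \eta=t\sqrt{\kappa^2-1}.$$

The values $\eta=1/2$, $1/\sqrt2$ and $1$ correspond to $\tau=(4\kappa^2-3)^{-1/2}$, $(2\kappa^2-1)^{-1/2}$ and $1/\kappa$, respectively.

Let $u$ be a smooth function of $x$ with $u^Hx=1$, such that the hyperplane $u^\perp$ depends only on the direction of $x$. The usual choice is $u=x/\|x\|^2$; another is $u=M^HMx$. Define

$$\tilde B=\Pi B|_{u^\perp}:u^\perp\to b^\perp .$$

A subscript $*$ denotes the value at $x=x_1$. If $\tilde B_*s=0$, then $B_*s$ is a multiple of $Mx_1$. Multiplication by $u_1^H$ shows that $B_*s=0$, and hence $s=0$. Thus $\tilde B$ is invertible near $x_1$, and there is a unique $l\in b^\perp$, smooth in $x$, with

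$$b^HBs=-l^H\tilde Bs\qquad(s\in u^\perp).$$

Since $u_1^HB_*=0$, we have $l_*=u_1-b_*$. Therefore $1+\|l_*\|^2=\kappa^2$ and $\eta=t\|l_*\|$.

Write any $y$ as $\gamma x+s$ with $s\in u^\perp$, and put $g=\Pi By=\gamma r+\tilde Bs$. The map $y\mapsto(\gamma,g)$ is an isomorphism onto $\mathbb C\times b^\perp$, and we call $(\gamma,g)$ the *coordinates* of $y$. By the definition of $l$,

$$By=g+\beta b,\qquad \beta=l^H(\gamma r-g). \tag{2.2}$$

**LEMMA 2.2.** *The following hold near $x_1$.*

(a) *Some multiple of $y$ satisfies (2.1) if and only if $\beta\ne0$ and $\|g\|\le t|\beta|$.*

(b) *If $x$ is the normalised multiple of $x_1+\tilde B_*^{-1}w$, with $w\in b_*^\perp$, then $r=w+O(\|w\|^2)$. Hence $\|r\|$ and $\|x-x_1\|$ are equivalent.*

(c) *Fix $L$. If $y$ is a nonzero multiple of a vector with coordinates $(1,g)$, where $\|g\|\le L\|r\|$, then $x_+=x+O(\|r\|)$ and $r_+=g+O(\|r\|^2)$.*

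*Proof.* For $By\neq0$, the distance from $b$ to the span of $By$ is $\|g\|/(\|g\|^2+|\beta|^2)^{1/2}$. This gives (a).

For (b), use $r=\Pi(A-\lambda_1M)x$. Here $\Pi=\Pi_*+O(\|w\|)$, and the normalising factor is $1+O(\|w\|)$. Every $x$ near $x_1$ has the stated form.

For (c), take $y=x+\tilde B^{-1}(g-r)$. Then $x_+=(1+O(\|r\|))y$, $By=O(\|r\|)$ and $\Pi_+=\Pi+O(\|r\|)$. The claim follows from $r_+=\Pi_+Bx_+$. $\square$

By (b) and (c), a bound $\|g\|\le\nu\|r\|$ with fixed $\nu<1$, valid near $x_1$, implies local convergence. More detailed relations between $g$ and $r_+$ are given in [8].

## 3. Relation between tuned RQI and preconditioned JD.

For a preconditioner $P$ put $\tilde P=\Pi P|_{u^\perp}$. We call $P$ *admissible* if $\tilde P_*$ is invertible, and assume this from now on. The preconditioned matrix of the JD correction equation $\tilde Bs=-r$ is

$$C=\tilde B\tilde P^{-1}:b^\perp\to b^\perp .$$

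Every invertible operator on $b_*^\perp$ occurs as $C_*$ for some nonsingular $P$: take $Px_1=b_*$ and $P=C_*^{-1}\tilde B_*$ on $u_*^\perp$.

The tuned preconditioner is

$$\mathbb P=P+(f-Px)u^H,$$

with $f=Mx$ (*$M$-tuning*) or $f=Ax$ (*$A$-tuning*). Whenever $A$-tuning is used we assume $\lambda_1\ne0$.

### 3.1. The search spaces.

Define $s_0=-\tilde P^{-1}\Pi f$ and $g_0=r+\tilde Bs_0$. Explicitly,

$$\begin{aligned}s_0&=0,& g_0&=r&&\text{for $M$-tuning},\\ s_0&=-\tilde P^{-1}r,& g_0&=(I-C)r&&\text{for $A$-tuning}.\end{aligned}$$

Write $\mathcal K_k=\mathcal K_k(C,g_0)$ for the Krylov space, with $\mathcal K_0=\{0\}$, and put $\mathcal V_k=C\mathcal K_k$. The next lemma extends [7, Lemma 5.1]. It is a form of the observation in [14] that tuning acts through the first search direction.

**LEMMA 3.1.** *Near $x_1$ the matrix $\mathbb P$ is nonsingular. The search space $\mathcal Y_{k+1}=\mathbb P^{-1}\mathcal K_{k+1}(B\mathbb P^{-1},b)$ consists of the vectors with coordinates $(\gamma,\gamma g_0+h)$, where $\gamma\in\mathbb C$ and $h\in\mathcal V_k$. Moreover,*

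$$\mathcal K_{k+1}(B\mathbb P^{-1},b)=\operatorname{span}\{b\}\oplus\mathcal K_k .$$

*Proof.* Since $\Pi\mathbb P(\gamma x+s)=\gamma\Pi f+\tilde Ps$, the kernel of $\Pi\mathbb P$ is spanned by $z=x+s_0$. The vector $\mathbb Pz$ equals $b$ for $M$-tuning and $(\rho+O(\|r\|))b$ for $A$-tuning. So $\mathbb P$ is nonsingular, and $\mathcal Y_1$ is spanned by $z$, which has coordinates $(1,g_0)$.

If $y$ has coordinates $(\gamma,g)$, then $\Pi\mathbb P(\mathbb P^{-1}By-\tilde P^{-1}g)=0$. Thus $\mathbb P^{-1}By$ differs by a multiple of $z$ from $\tilde P^{-1}g$, whose coordinates are $(0,Cg)$. The description of $\mathcal Y_{k+1}=\operatorname{span}\{z\}+\mathbb P^{-1}B\mathcal Y_k$ follows by induction. Finally, $\mathcal K_{k+1}(B\mathbb P^{-1},b)=\operatorname{span}\{b\}+B\mathcal Y_k$ and $\Pi B\mathcal Y_k=\mathcal K_k$. $\square$

### 3.2. The FOM and GMRES iterates.

Apply a Krylov method to $\tilde Bs=-r$ with right preconditioner $\tilde P$ and starting vector $s_0$. After $k$ steps, $x+s$ has coordinates $(1,g)$, where $g\in g_0+\mathcal V_k$ is the negative of the JD residual.

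**PROPOSITION 3.2.** *For either tuning, the $(k+1)$st FOM iterate of RQI is a multiple of $x+s$, where $s$ is the $k$th FOM iterate of JD started from $s_0$, provided both exist.*

*Proof.* Let the two vectors have coordinates $(\gamma,\hat g)$ and $(1,g)$. By Lemma 3.1, both $\hat g$ and $g$ are orthogonal to $\mathcal K_k$, and $\hat g-\gamma g\in C\mathcal K_k$. Existence of the JD iterate means that the compression of $C$ to $\mathcal K_k$ is nonsingular. Hence $\hat g=\gamma g$. $\square$

For $M$-tuning this is the equivalence of [7, Theorem 5.2]. For $A$-tuning it says that JD must be preceded by one Richardson step.

Now let $s_k$ be the $k$th GMRES iterate of JD started from $s_0$. Then $g_k=r+\tilde Bs_k$ is the component of $g_0$ orthogonal to $\mathcal V_k$. Let $l_k$ be the orthogonal projection of $l$ onto $\mathcal V_k$, and put

$$\beta_k=l^H(r-g_k),\qquad \kappa_x=\sqrt{1+\|l\|^2}=\kappa+O(\|r\|).$$

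Denote the GMRES iterates of RQI by $y_j$, and their residual norms by $d_j$.

**THEOREM 3.3** (GMRES iterates of RQI and JD). *Use either tuning. If $g_k\ne0$, then $y_{k+1}$ is unique and*

$$\frac1{d_{k+1}^2}=1+\|l_k\|^2+\frac{|\beta_k|^2}{\|g_k\|^2}, \tag{3.1}$$

$$y_{k+1}=d_{k+1}^2\left(\frac{\bar\beta_k}{\|g_k\|^2}(x+s_k)-\tilde B^{-1}l_k\right). \tag{3.2}$$

*If $d=d_{k+1}<1/\kappa_x$, then, whether or not $g_k$ vanishes, $y_{k+1}$ is a nonzero multiple of a vector with coordinates $(1,g)$, where*

$$\|g_k\|\le\|g\|\le\sqrt{\frac{1-d^2}{1-d^2\kappa_x^2}}\;\|g_k\|. \tag{3.3}$$

*The upper bound is an equality when $l\in\mathcal V_k$.*

*Proof.* Let $g_k\neq0$. The vectors of $\mathcal Y_{k+1}$ have coordinates $(\gamma,\gamma g_k+h)$ with $h\in\mathcal V_k$. By (2.2),

$$\|b-By\|^2=\|\xi\|^2+|1-a^H\xi|^2,\qquad \xi=\begin{pmatrix}\gamma\|g_k\|\\h\end{pmatrix},\quad a=\begin{pmatrix}\bar\beta_k/\|g_k\|\\-l_k\end{pmatrix}.$$

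The unique minimiser is $\xi=a/(1+\|a\|^2)$, and the minimum is $1/(1+\|a\|^2)$. This proves (3.1) and (3.2).

If $d\kappa_x<1$, then (3.1) forces $\beta_k\ne0$. Hence $g=g_k-\|g_k\|^2l_k/\bar\beta_k$. Since $l_k\perp g_k$, equation (3.1) gives

$$\frac{\|g\|^2}{\|g_k\|^2}=\frac{1-d^2}{1-d^2(1+\|l_k\|^2)},$$

and (3.3) follows.

It remains to treat $g_k=0$ with $d\kappa_x<1$. By (2.2), $(b+l)^HBy=\gamma\,l^Hr$ for every $y$. If $l^Hr=0$, all residuals therefore have norm at least $1/\kappa_x$. So $l^Hr\ne0$, the matrix $B$ is nonsingular, and $y_{k+1}=(x+s_k)/(l^Hr)$ is the exact solution. Thus $g=0$. $\square$

By Lemma 2.2(c), inequality (3.3) compares the next eigenvalue residuals of the two methods to leading order. When $d\kappa_x\geq1$, formula (3.2) allows $\beta_k=0$, in which case the JD iterate drops out of $y_{k+1}$ altogether. Section 5 shows that this happens.

## 4. Tolerances that are safe for every preconditioner.

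With $M$-tuning, both GMRES and FOM satisfy

$$By\perp r. \tag{4.1}$$

For GMRES, the inner residual is orthogonal to $Bx=r$ because $x$ lies in the search space, and $b\perp r$. For FOM, the first iterate does not exist because $b^HBx=0$, and later residuals are orthogonal to $r\in\mathcal K_k$. The same orthogonality is used for MINRES in [9].

**THEOREM 4.1.**

(a) *If $\tau<(4\kappa^2-3)^{-1/2}$, then RQI is locally convergent for every inner solver. Infinite sequences starting near $x_1$ satisfy*

$$\limsup_{i\to\infty}\frac{\|r^{(i+1)}\|}{\|r^{(i)}\|}\le\frac{\eta}{1-\eta}.$$

(b) *If $\tau<(2\kappa^2-1)^{-1/2}$, then RQI is locally convergent for every inner solver satisfying (4.1). Infinite sequences starting near $x_1$ satisfy*

$$\limsup_{i\to\infty}\|r^{(i)}\|^{1/i}\le\frac{\eta}{\sqrt2-\eta}.$$

*Proof.* In both cases $t\|l\|<1$ near $x_1$. By Lemma 2.2(a), an accepted $y$ then has $\gamma\ne0$. After scaling to $\gamma=1$,

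$$\|g\|\le t\,|l^H(r-g)|. \tag{4.2}$$

Hence $\|g\|\le t\|l\|(1-t\|l\|)^{-1}\|r\|$, and (a) follows from Lemma 2.2(c).

Under (4.1) we have $g\perp r$, so (4.2) gives $\|g\|^2\le t^2\|l\|^2(\|r\|^2+\|g\|^2)$. This proves local convergence for $\eta<1/\sqrt2$.

For the rate we may assume $\kappa>1$, since otherwise (a) applies. Put

$$c_i=\frac{|l_*^Hr^{(i)}|}{\|l_*\|\,\|r^{(i)}\|},\qquad \phi_i=(1-\eta c_i)\|r^{(i)}\|,\qquad F(c)=\frac{\eta c}{1-\eta c}.$$

By (4.2) and Lemma 2.2(c), $\phi_{i+1}\le(F(c_i)+o(1))\phi_i$. Choose a subsequence along which $\phi_{i+2}/\phi_i$ tends to its upper limit, $c_i\to c$, $c_{i+1}\to c'$, and $\|r^{(i+1)}\|/\|r^{(i)}\|$ converges. If the last limit is zero, then $\phi_{i+2}/\phi_i\to0$.

Otherwise $r^{(i)}$ and $r^{(i+1)}$ become orthogonal along the subsequence, because their inner product is $O(\|r^{(i)}\|^3)$. Bessel's inequality gives $c^2+c'^2\le1$. Thus $c+c'\le\sqrt2$ and $cc'\le1/2$, and for $cc'\ne0$,

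$$\frac1{F(c)F(c')}=1+\frac{1-\eta(c+c')}{\eta^2cc'}\ge1+\frac{2(1-\sqrt2\eta)}{\eta^2}=\frac{(\sqrt2-\eta)^2}{\eta^2}.$$

In all cases $\limsup\phi_{i+2}/\phi_i\le\eta^2/(\sqrt2-\eta)^2$. Since $\phi_i$ is equivalent to $\|r^{(i)}\|$, this proves (b). $\square$

Part (a) allows an arbitrary inner residual, so one might expect it to be pessimistic for GMRES. The next theorem shows that it is not, for any pencil with $\kappa>1$, $n\ge3$ and $\lambda_1\ne0$.

**THEOREM 4.2** (Sharpness). *Let $\kappa>1$, $n\ge3$, $\mu>0$ and $\mu\ne1$. Suppose that GMRES is used, and that either*

(a) *$A$-tuning is used and $\eta>\mu/(1+\mu)$, or*

(b) *$M$-tuning is used and $\eta>\sqrt2\mu/(1+\mu)$.*

*Then there is a nonsingular admissible $P$ with the following property. For every $\delta>0$ there are a neighbourhood $U$ of $x_1$ and an open set $S$, with $x_1$ in its closure, such that every sequence starting in $S$ satisfies*

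$$\left|\frac{\|r^{(i+1)}\|}{\|r^{(i)}\|}-\mu\right|\le\delta$$

*until it leaves $U$. It converges to $x_1$ if $\mu<1$, and it leaves $U$ if $\mu>1$.*

*Proof.* In each case we prescribe $C_*$ by a formula that also extends it to $\mathbb C^n$. Then $Cr=C_*r+O(\|r\|^2)$. We measure the direction of $r$ by a number $\Delta$, which is assumed small.

(a) Take $C_*=(1+\mu)I$. Write $r=a(l_*/\|l_*\|+\zeta)$ with $\zeta\perp l_*$, and put $\Delta=\|\zeta\|$. The first search direction has coordinates $(1,g)$, where $g=g_0=-\mu r+O(\|r\|^2)$. Hence

$$\frac{\|g\|}{t|\beta|}=\frac{\mu}{(1+\mu)\eta}+O(\Delta+\|r\|)<1.$$

GMRES stops at its first step, and $r_+=-\mu r+O(\|r\|^2)$.

(b) Choose orthonormal $v_1,v_2\in b_*^\perp$ with $l_*=\|l_*\|(v_1+v_2)/\sqrt2$, and take

$$C_*=I+\mu(v_1v_2^H+v_2v_1^H).$$

Write $r=a(v_j+\xi v_{j'}+\zeta)$, where $\{j,j'\}=\{1,2\}$ and $\zeta\perp v_1,v_2$. Put $\Delta=|\xi|+\|\zeta\|$.

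The first GMRES iterate is zero. By Lemma 3.1 and (4.1), the second is a multiple of the vector with coordinates $(1,g)$, where

$$g=r-\frac{r^Hr}{r^HCr}\,Cr=T(r)+O(\|r\|^2)$$

and $T$ is given by the same expression with $C_*$ in place of $C$. With $\sigma=2\operatorname{Re}\xi/(1+|\xi|^2+\|\zeta\|^2)$, direct calculation gives

$$T(r)=-\frac{\mu a}{1+\mu\sigma}\big((1-\sigma\xi)v_{j'}+(\xi-\sigma)v_j-\sigma\zeta\big).$$

It follows that

$$\frac{\|g\|}{t|\beta|}=\frac{\sqrt2\mu}{(1+\mu)\eta}+O(\Delta+\|r\|)<1,$$

so GMRES stops at its second step. Write $T(r)=a'(v_{j'}+\xi'v_j+\zeta')$. Then $\|\zeta'\|\le\|\zeta\|/2$ for small $\Delta$, and $T(r)\perp r$ gives $\xi'=-\bar\xi-\zeta^H\zeta'$. Therefore $|\xi'|+\|\zeta'\|\le\Delta$.

In both cases we have found constants $K$ and $\delta_0$ such that $\Delta,\|r\|\le\delta_0$ implies

$$\Delta_+\le\Delta+K\|r\|,\qquad \big|\,\|r_+\|/\|r\|-\mu\,\big|\le K(\Delta+\|r\|).$$

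Reduce $\delta_0$ so that $2K\delta_0\le\min\{\delta,|1-\mu|/2\}$. While these estimates apply, the residual norms decrease geometrically if $\mu<1$ and increase geometrically if $\mu>1$. So, as long as they stay below $\varepsilon$, their sum is at most $K'\varepsilon$, with $K'$ depending only on $\mu$.

Choose $\varepsilon\le\delta_0$ with $KK'\varepsilon\le\delta_0/2$. Let $U$ consist of the vectors near $x_1$ with $\|r\|<\varepsilon$, and let $S\subset U$ be defined by $r\ne0$ and $\Delta<\delta_0/2$. By induction, a sequence starting in $S$ has $\Delta\le\delta_0$ until it leaves $U$. The set $S$ is open, and it accumulates at $x_1$ by Lemma 2.2(b). $\square$

Above the limits of Theorem 4.1 we may take $\mu>1$. Below them we may let $\mu$ approach $\eta/(1-\eta)$ or $\eta/(\sqrt2-\eta)$. Thus both limits and both convergence factors are sharp.

**REMARK 4.3.** The preconditioner in (a) is exact apart from a scalar factor. The $M$-tuned iterates do not depend on this factor, and Theorem 5.1 below shows that they converge locally for all $\tau<1/\kappa$. Hence, for $(4\kappa^2-3)^{-1/2}<\tau<1/\kappa$, the same $P$ can give convergence with one tuning and divergence with the other.

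## 5. The barrier at $1/\kappa$.

### 5.1. Good preconditioners.

We measure the quality of $P$ by $q=\|I-C_*\|$.

**THEOREM 5.1.** *Use either tuning.*

(a) *If $q<1$, then RQI with GMRES is locally convergent whenever $\tau^2<(1-q^2)/(\kappa^2-q^2)$.*

(b) *If $q<1/\sqrt2$, then RQI with FOM is locally convergent for every $\tau<1$.*

*Proof.* Let $q_x=\|I-C\|$, which tends to $q$ as $x\to x_1$. Suppose the solver stops at step $k+1$. With $M$-tuning, $k\ge1$.

(a) For both tunings $\|g_k\|\le\|(I-C)r\|\le q_x\|r\|$. The hypothesis is equivalent to $q^2+\eta^2<1$. By (3.3),

$$\|g\|\le\frac{q_x}{\sqrt{1-t^2\|l\|^2}}\,\|r\|,$$

and the factor tends to $q/\sqrt{1-\eta^2}<1$.

(b) By Lemma 3.1, the FOM iterate has $\beta=1$ and $g=\gamma g_0+Cv\perp\mathcal K_k$, with $v\in\mathcal K_k$. If $\gamma=0$, then $v^HCv=0$. This gives $v=0$, contradicting $\beta=1$. We may therefore scale to $\gamma=1$.

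If $k=0$, then $\|g\|\le q_x\|r\|$. If $k\ge1$, then $g\perp g_0$. For $v\neq0$, the sine of the angle between $v$ and $Cv$ is at most $q_x$. Hence

$$\|g\|=\operatorname{dist}(Cv,\mathcal K_k)\le q_x\|Cv\|=q_x\sqrt{\|g\|^2+\|g_0\|^2}.$$

Since $\|g_0\|\le\|r\|$, we obtain $\|g\|\le q_x(1-q_x^2)^{-1/2}\|r\|$. The factor tends to a limit below one. $\square$

### 5.2. Failure above the barrier.

The bound in Theorem 5.1(a) tends to $1/\kappa$ as $q\to0$. We now show that this limit belongs to the method and not merely to the estimate.

Let $G=I$ for $M$-tuning and $G=I-C_*$ for $A$-tuning. We call an admissible $P$ *generic* if

(G1) $C_*$ has $n-1$ distinct eigenvalues, none equal to $1$;

(G2) $l_*$ is orthogonal to no left or right eigenvector of $C_*$;

(G3) $l_*^HC_*^{-1}G^{-1}l_*\ne0$.

If $\kappa>1$, these conditions exclude only the zero set of a nonzero polynomial in the entries of $C_*$; for (G2), use the Krylov determinants of $l_*$ under $C_*$ and $C_*^H$. The map $P\mapsto\tilde P_*$ is linear and onto, and $\tilde P_*\mapsto C_*$ is a diffeomorphism between invertible operators. Hence Lebesgue-almost every $P\in\mathbb C^{n\times n}$ is generic. In particular, there are generic $P$ with arbitrarily small $q$.

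**THEOREM 5.2.** *Let $\kappa>1$ and $n\ge5$, and use GMRES with either tuning of a generic $P$. For all but finitely many $\tau\in(1/\kappa,1)$, every neighbourhood of $x_1$ contains*

(a) *a vector for which GMRES stops within three steps and returns $y\ne0$ with $u^Hy=0$;*

(b) *for each $\delta>0$, a nonempty open set of vectors for which GMRES stops within three steps and returns $y$ with $|u^Hy|<\delta\|y\|$.*

*For these $\tau$ the iteration is not locally convergent.*

For $u=x/\|x\|^2$, part (a) says that the new iterate is orthogonal to the old one.

*Proof.* By Theorem 3.3 we seek $x$ with $\beta_2=0$, $g_2\ne0$ and $\|l_2\|=\omega$, where

$$\omega=\sqrt{\tau^{-2}-1}\in(0,\|l_*\|).$$

We solve the limiting form of these equations by a degree argument and then perturb. In Steps 1–3 we write $C$ and $l$ for $C_*$ and $l_*$, and put $N=n-2$.

*Step 1: the limiting equations.* For $0\ne w\in b_*^\perp$ let

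$$\mathcal V(w)=\operatorname{span}\{CGw,\,C^2Gw\}.$$

Let $g(w)$ be the component of $Gw$ orthogonal to $\mathcal V(w)$. Put $\beta(w)=l^H(w-g(w))$, and let $\Lambda(w)$ be the norm of the orthogonal projection of $l$ onto $\mathcal V(w)$. For scalars $\zeta\ne0$ we have $\beta(\zeta w)=\zeta\beta(w)$ and $\Lambda(\zeta w)=\Lambda(w)$.

The space $\mathcal V(w)$ has dimension two unless $w$ is an eigenvector of $C$. So $g$, $\beta$ and $\Lambda$ are continuous away from eigenvectors. The functions $g$ and $\beta$ are continuous at eigenvectors too, jointly in $w$ and $C$. Indeed, $\|g(w)\|$ is bounded by the one-step GMRES residual norm, which is continuous and vanishes there.

At an eigenvector, $\beta(w)=l^Hw\ne0$ by (G2). There are finitely many eigendirections, so we can choose $c_0>0$ with $|\beta(w)|>c_0\|w\|$ at all of them. Define

$$\chi(w)=\max\{0,\;c_0-|\beta(w)|/\|w\|\},\qquad \psi(w)=\chi(w)(\Lambda(w)-\omega).$$

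Then $\Phi=(\beta,\psi)$ is a continuous map into $\mathbb C\times\mathbb R$. Its zeros are exactly the solutions of $\beta(w)=0$, $\Lambda(w)=\omega$.

*Step 2: a cylinder joining the extreme values of $\Lambda$.* Put

$$a_1=C^{-1}G^{-1}l,\qquad \Gamma_1(\alpha)=\operatorname{adj}(\alpha I-C)\,a_1 .$$

This vector polynomial has degree $N$ and leading coefficient $a_1$. If $\alpha$ is not an eigenvalue of $C$, the identity

$$C(\alpha I-C)G\,\Gamma_1(\alpha)=\det(\alpha I-C)\,l$$

shows that $l\in\mathcal V(\Gamma_1(\alpha))$, so $\Lambda(\Gamma_1(\alpha))=\|l\|$. If $\alpha$ is an eigenvalue, then $\Gamma_1(\alpha)$ is a nonzero eigenvector, by (G1) and (G2). Also $l\in\mathcal V(a_1)$, so $\Lambda(a_1)=\|l\|$ and $\beta(a_1)=l^Ha_1\ne0$ by (G3).

The subspace

$$\mathcal L=\{w\in b_*^\perp:\ l^HCGw=l^HC^2Gw=0\}$$

has dimension at least $n-3\ge2$, and $\Lambda$ vanishes on it. By (G2) it contains no eigenvector. Hence it contains neither $a_1$ nor any $\Gamma_1(\alpha)$. Choose independent $a_0,h\in\mathcal L$, and put $\Gamma_0(\alpha)=\alpha^Na_0+h$. For $0\le\theta\le1$, the vectors

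$$\Gamma_\theta(\alpha)=\theta\Gamma_1(\alpha)+(1-\theta)\Gamma_0(\alpha),\qquad a_\theta=\theta a_1+(1-\theta)a_0$$

are then nonzero. On the solid cylinder $Q=\{|z|\le1\}\times[0,1]$ define

$$W(z,\theta)=(1-|z|)^N\,\Gamma_\theta\!\left(\frac{z}{1-|z|}\right)\quad(|z|<1),\qquad W(z,\theta)=z^Na_\theta\quad(|z|=1).$$

The map $W$ is continuous and never zero.

By (G2), $l$ is not an eigenvector, so neither is $a_1$. The Gram determinant of $CGa_\theta$ and $C^2Ga_\theta$ is therefore a nonzero polynomial in $\theta$. Away from its zeros, $\beta(a_\theta)$ is a rational function of $\theta$ that does not vanish at $\theta=1$. Thus $\beta(a_\theta)=0$ for only finitely many $\theta\in[0,1]$.

We exclude the values $\omega=\Lambda(a_\theta)$ at these $\theta$. We also exclude the norms of the orthogonal projections of $l$ onto the invariant subspaces of $C$, of which there are finitely many by (G1). This removes finitely many $\tau$.

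*Step 3: the degree is nonzero.* On the side of $Q$,

$$\Phi\circ W=\big(z^N\beta(a_\theta),\,\psi(a_\theta)\big)\ne0$$

by the choice of $\omega$. On the top face, every zero of $\beta$ has $\Lambda=\|l\|>\omega$, so $\Phi\circ W$ omits the ray $\{0\}\times(-\infty,0]$. On the bottom face $\Lambda=0<\omega$, so it omits the ray $\{0\}\times[0,\infty)$.

We may therefore deform $\Phi\circ W$ on $\partial Q$, without creating zeros, to equal $(0,1)$ on the top and $(0,-1)$ on the bottom. To do so, take convex combinations with these constants, using weights that depend only on $\theta$ and vanish except near $\theta=1$ and $\theta=0$.

On the side, the deformed map still has the form $(z^Np_1(\theta),p_2(\theta))$. Here $(p_1,p_2)$ is a path from $(0,-1)$ to $(0,1)$ in $(\mathbb C\times\mathbb R)\setminus\{0\}$. This space is simply connected, so the path can be deformed, with fixed endpoints, to $(\sin\pi\theta,-\cos\pi\theta)$. The resulting map of $\partial Q$ is the suspension of $z\mapsto z^N$, and has degree $\pm N\ne0$.

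Consequently, every continuous map on $Q$ that is uniformly close enough to $\Phi\circ W$ has a zero.

*Step 4: return to the iteration.* For $w$ in the compact set $W(Q)$, let $x$ be the normalised multiple of $x_1+\varepsilon\tilde B_*^{-1}w$. By Lemma 2.2(b), $r/\varepsilon\to w$ uniformly as $\varepsilon\to0$. Also $l\to l_*$ and $C\to C_*$, where $C$ is extended by the identity on $b$. By the continuity established in Step 1,

$$g_2/\varepsilon\to g(w),\qquad \beta_2/\varepsilon\to\beta(w)$$

uniformly on $W(Q)$. Moreover, $\|l_2\|\to\Lambda(w)$ uniformly on the compact subset where $|\beta(w)|\le c_0\|w\|$, which contains no eigenvectors. For small $\varepsilon$, all three quantities are continuous in $w$ on these sets. By Step 3, the map

$$w\mapsto\big(\beta_2/\varepsilon,\ \chi(w)(\|l_2\|-\omega')\big) \tag{5.1}$$

has a zero in $W(Q)$ whenever $\varepsilon$ and $|\omega'-\omega|$ are small.

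Any limit of such zeros as $\varepsilon\to0$ and $\omega'\to\omega$ is a zero $w$ of $\Phi$. There $\chi(w)>0$. Also $g(w)\ne0$, since otherwise $\mathcal V(w)$ would be invariant and $\omega$ would be an excluded value. By compactness, for small $\varepsilon$ and $|\omega'-\omega|$ every zero of (5.1) therefore has

$$\beta_2=0,\qquad \|l_2\|=\omega',\qquad g_2\ne0.$$

At such a point, Theorem 3.3 gives

$$d_3=(1+\omega'^2)^{-1/2},\qquad y_3=-d_3^2\tilde B^{-1}l_2\in u^\perp\setminus\{0\}.$$

Fix a small $\varepsilon$, and let $\omega'\downarrow\omega$ along a sequence for which the zeros converge. We obtain a vector $\hat x$ with $d_3=\tau$, $g_2\neq0$ and $u^Hy_3=0$. It is a limit of vectors with $d_3<\tau$, and it is arbitrarily close to $x_1$ when $\varepsilon$ is small.

If $d_j(\hat x)\le\tau$ for some $j\le3$, then $d_j(\hat x)=d_3(\hat x)$. Hence $y_j(\hat x)=y_3(\hat x)$, by uniqueness of the minimiser. This proves (a).

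Since $g_2\ne0$ at $\hat x$, the quantities $d_j$ and $y_j$, $j\le3$, are continuous near $\hat x$. On the nonempty open set of $x$ close to $\hat x$ with $d_3<\tau$, GMRES stops at some step $j\le3$ for which $d_j(\hat x)\le\tau$. It therefore returns a vector close to $y_3(\hat x)$. This proves (b).

Finally, if $x$ and $x_+$ were both close to $x_1$, then $u^Hx_+$ would be close to $1$. So (a) rules out local convergence. $\square$

Combining Theorems 4.1, 4.2, 5.1 and 5.2 answers the question posed in the introduction.

**COROLLARY 5.3.** *Let $\kappa>1$ and $n\ge5$. For every generic $P$, the critical tolerance of RQI with tuned GMRES satisfies*

$$\frac1{\sqrt{4\kappa^2-3}}\le\tau_c\le\frac1\kappa\quad(A\text{-tuning}),\qquad \frac1{\sqrt{2\kappa^2-1}}\le\tau_c\le\frac1\kappa\quad(M\text{-tuning}).$$

*The lower bounds hold for all admissible $P$, and for each pencil they are the infima of $\tau_c$ over such $P$. Along generic preconditioners, $\tau_c\to1/\kappa$ as $q\to0$. For FOM, $\tau_c=1$ whenever $q<1/\sqrt2$.*

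Since $\sqrt{4\kappa^2-3}<2\kappa$, the condition number alone determines the critical tolerance of tuned GMRES to within a factor of two, for every generic preconditioner.

**REMARK 5.4** (Removing the barrier). The JD vector $x+s_k$ lies in $\mathcal Y_{k+1}$, where it minimises $\|\Pi By\|$ subject to $u^Hy=1$. It can be computed from the same Arnoldi decomposition. If it is returned in place of $y_{k+1}$, then $\|g_k\|\le q_x\|r\|$ gives local convergence for all $\tau<1$ when $q<1$. If the stopping test is also changed to $\|g_k\|\le\tau\|r\|$, local convergence holds for every admissible $P$ and every $\tau<1$, as for inexact Newton methods [3].

## 6. Examples.

**EXAMPLE 6.1.** The mechanism of Theorem 5.2 can be seen in a small family of matrices. Take $M=P=I$, $x=u=e_1$ and

$$A=\begin{pmatrix}0&2&5&0\\ \varepsilon&1&0&0\\0&\tfrac12&1&0\\0&0&\tfrac12&1\end{pmatrix},\qquad \varepsilon\ne0.$$

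For small $\varepsilon$ there is a simple eigenvalue near zero, with $x_1=e_1+O(\varepsilon)$, $\kappa^2=105/4+O(\varepsilon)$ and $q=\tfrac12+O(\varepsilon)$. We have $\rho=0$ and $r=\varepsilon e_2$, and $M$-tuning gives $\mathbb P=I$.

The first three GMRES residual norms are $1$, $1/\sqrt{17}$ and $1/\sqrt{21}$. The third iterate is $\frac4{21}e_3$, because $e_1-\frac4{21}Ae_3=\frac1{21}(1,0,-4,-2)^T$ is orthogonal to the first three columns of $A$.

With $\tau=0.23$, RQI therefore replaces $e_1$ by $e_3$, however small $\varepsilon$ is. The eigenvalue residual jumps from $|\varepsilon|$ to more than $5$. In the same search space, JD has $\|g_2\|=|\varepsilon|/\sqrt{21}$, and the FOM iterate is a multiple of $e_1-\varepsilon e_2+\frac\varepsilon2e_3$.

**EXAMPLE 6.2.** In [7, Example 5.4], tuned GMRES with $\tau=0.2$ is applied to a discretisation of $-\Delta+5\partial_x+5\partial_y$ on the unit square, and behaves much like JD. With Dirichlet conditions, the principal right and left eigenfunctions are $e^{\pm a(x+y)}\sin\pi x\sin\pi y$, where $a=5/2$. Integration gives

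$$\kappa=\left(\frac{\pi^2\sinh a}{a(a^2+\pi^2)}\right)^2\approx2.196.$$

If this value is used in place of the discrete one, the three thresholds are $0.248$, $0.340$ and $0.455$. The tolerance $0.2$ lies below all of them, and the factor in (3.3) is at most about $1.09$. The agreement observed in [7] is thus consistent with the theory, but should not be extrapolated to tolerances much larger than $0.2$.

**EXAMPLE 6.3.** For the linearised Navier-Stokes pencil of [7], the rows of $M$ belonging to the divergence constraint vanish. Multiplying the corresponding rows of $A$ by $\delta>0$ changes neither the eigenvalues, the right eigenvectors nor $\rho$. If $u_1$ has velocity part $u_v$ and pressure part $u_p$, the new condition number satisfies

$$\kappa^2=\|u_v\|^2+\delta^{-2}\|u_p\|^2 .$$

When $u_p\ne0$, this rescaling alone can make the critical tolerance arbitrarily small for almost every preconditioner.

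## 7. Conclusions and further questions.

Below $1/\kappa$, RQI with tuned GMRES follows the simplified JD method up to the explicit factor in (3.3). Above $1/\kappa$ the correspondence can break down completely. Under the assumptions of Theorem 5.2, it does so for almost every preconditioner, whereas the Galerkin solver remains safe for good preconditioners. The tolerances that are safe for all preconditioners depend on the tuning, and $\mathbb Px=Mx$ permits the larger one.

We have not decided what happens at the threshold values themselves, or at the finitely many tolerances excluded in Theorem 5.2. That theorem shows that iterates are thrown far from $x_1$. It does not exclude their later return, and it does not estimate the size of the sets on which this occurs. Whether tuned GMRES with a good preconditioner converges from almost every nearby start when $\tau>1/\kappa$ remains open.

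## REFERENCES

[1] J. Berns-Müller and A. Spence, *Inexact inverse iteration with variable shift for nonsymmetric generalized eigenvalue problems*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 1069–1082.

[2] J. Cullum and A. Greenbaum, *Relations between Galerkin and norm-minimizing iterative methods for solving linear systems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 223–247.

[3] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[4] M. A. Freitag, P. Kürschner, and J. Pestana, *GMRES convergence bounds for eigenvalue problems*, arXiv:1609.06201.

[5] M. A. Freitag and A. Spence, *Convergence theory for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem*, Electron. Trans. Numer. Anal., 28 (2007), pp. 40–64.

[6] M. A. Freitag and A. Spence, *Rayleigh quotient iteration and simplified Jacobi-Davidson method with preconditioned iterative solves*, Linear Algebra Appl., 428 (2008), pp. 2049–2060.

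[7] M. A. Freitag, A. Spence, and E. Vainikko, *Rayleigh quotient iteration and simplified Jacobi-Davidson with preconditioned iterative solves for generalised eigenvalue problems*, preprint.

[8] M. E. Hochstenbach and Y. Notay, *Controlling inner iterations in the Jacobi-Davidson method*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 460–477.

[9] Z. Jia, *On convergence of the inexact Rayleigh quotient iteration with MINRES*, arXiv:0906.2238.

[10] Y. Notay, *Convergence analysis of inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 627–644.

[11] V. Simoncini and L. Eldén, *Inexact Rayleigh quotient-type methods for eigenvalue computations*, BIT, 42 (2002), pp. 159–182.

[12] G. L. G. Sleijpen, A. G. L. Booten, D. R. Fokkema, and H. A. van der Vorst, *Jacobi-Davidson type methods for generalized eigenproblems and polynomial eigenproblems*, BIT, 36 (1996), pp. 595–633.

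[13] P. Smit and M. H. C. Paardekooper, *The effects of inexact solvers in algorithms for symmetric eigenvalue problems*, Linear Algebra Appl., 287 (1999), pp. 337–357.

[14] F. Xue and D. B. Szyld, *Efficient preconditioned inner solves for inexact Rayleigh quotient iteration and their connections to the single-vector Jacobi-Davidson method*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 993–1018.
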